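# Mixtures of k-Interaction Models Need the Parameter Count of the Whole Simplex to Reach Order k+1

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal E^k$ be the exponential family of $N$ finite-valued random variables with interactions of order at most $k$. We study the least number $m(k,l)$ of components from the closure of $\mathcal E^k$ whose mixtures contain $\mathcal E^l$. For all $1\le k<l\le N$ we show that such a mixture model has at least as many parameters as the whole probability simplex. For $q$-ary variables, with $q$ and $k\ge2$ fixed, this is asymptotically exact:
$$m(k,l)=(1+o(1))\,\frac{q^N}{\binom Nk(q-1)^k}\qquad\text{for every } k<l\le N .$$
For binary variables we also show that conditioning is, up to two dimensions, the best way to decompose $\mathcal E^l$ into components from any exponential family. Finally, for binary variables, fixed $k$ and large $N$, exponentially many components remain necessary for most couplings of order $k+1$ in a large fixed range, and, in the worst case, for approximation in total variation.

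## 1 Introduction

Mixture models describe complicated distributions as convex combinations of simple ones. A basic test of this idea is whether mixing can replace interactions. For example, how many pairwise models must be mixed in order to obtain every model with interactions among triples of variables?

Consider $N$ variables with finite sample space $\mathcal X$, and the hierarchy $\mathcal E^1\subset\mathcal E^2\subset\dots\subset\mathcal E^N=\mathcal P(\mathcal X)$ of interaction models. Put
$$\mathcal M^k_m:=\Big\{\sum_{j=1}^m\alpha_jf_j:\ \alpha_j\ge0,\ \sum_j\alpha_j=1,\ f_j\in\overline{\mathcal E^k}\Big\},$$
and let $m(k,l)$ be the least $m$ with $\mathcal M^k_m\supseteq\overline{\mathcal E^l}$. Write $D_k=\dim\mathcal E^k+1$, so that $\mathcal M_m^k$ has $mD_k-1$ parameters.

Montúfar (2010) asked for the relation between $k$, $l$, $m$ and $N$. For binary variables he proved $m(1,N)=2^{N-1}$ and $m(1,l)\ge 2^l-1$ for $l<N$. Montúfar (2013) posed the problem for arbitrary pairs of exponential families and bounded $m(k,N)$ by about $2^{N-k-1}(1+\frac1{2^k-1})$. Montúfar & Morton (2015) obtained exponential lower bounds for mixtures of independent distributions by counting modes. For $k\ge2$, the natural lower bound comes from comparing dimensions. It is $D_l/D_k$, which for $l=k+1$ and fixed $k$ is only linear in $N$.

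Our main result is that, for all $1\le k<l\le N$,
$$m(k,l)\ \ge\ |\mathcal X|/D_k. \tag{1}$$
Thus the parameter count for the whole simplex already applies to $\mathcal E^{k+1}$. For fixed alphabet size and fixed $k\ge2$, a construction matches (1) up to a factor $1+o(1)$. For instance, about $2^{N+1}/N^2$ Ising models are necessary to represent the binary three-interaction model, and asymptotically the same number represents every distribution.

The case of binary variables and $k=1$ shows the idea. Take a generic quadratic function $H$, and let $p\propto e^{\beta H}$ with $\beta$ large. In a mixture decomposition of $p$, each component dominates on some set $\mathcal Y$. On this set $H$ must agree with an affine function. Since $H$ is generic, *every* product $x_ix_j$ is then affine on $\mathcal Y$. Multiplying by further variables shows that all functions on $\mathcal Y$ are affine. Hence $|\mathcal Y|\le N+1$, and there are at least $2^N/(N+1)$ components.

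Large-parameter limits of mixtures were studied by Develin (2006), Draisma (2008) and Montúfar & Morton (2017), mainly in order to compute dimensions. The repeated lowering of degrees is in the spirit of Smolensky (1987).

The argument above uses large couplings and exact equality. We therefore also prove, for binary variables and fixed $k$, that an exponential cost persists for bounded couplings (Theorem 10) and for approximation in total variation (Theorem 13).

## 2 Preparations

Let $\mathcal X=\times_{i=1}^N\{0,\dots,q_i-1\}$ with $q_i\ge2$. For $a\in\mathcal X$ let $\operatorname{supp}a=\{i:a_i\ne0\}$ and $|a|=|\operatorname{supp}a|$. The functions
$$\chi_a(x)=\prod_{i\in\operatorname{supp}a}\mathbf 1[x_i=a_i]$$
form a basis of $\mathbf R^{\mathcal X}$. Those with $|a|\le k$ span the space $V_k$ of sums of functions of at most $k$ variables. We have $\dim V_k=D_k$ and $V_kV_l\subseteq V_{k+l}$.

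A subspace $V\subseteq\mathbf R^{\mathcal X}$ containing the constants defines the exponential family $\mathcal E_V=\{p\propto e^P:P\in V\}$. In particular $\mathcal E^k=\mathcal E_{V_k}$. For a nonempty family $\Delta$ of subsets of $[N]$, the space $V_\Delta$ is spanned by the $\chi_a$ with $\operatorname{supp}a$ contained in a member of $\Delta$. It defines the hierarchical model $\mathcal E_\Delta$.

We write $m(\mathcal E,\mathcal E')$ for the least $m$ such that every element of $\overline{\mathcal E'}$ is a mixture of $m$ elements of $\overline{\mathcal E}$, and set it to $\infty$ if there is none. The set of such mixtures is compact, so it suffices to consider the elements of $\mathcal E'$. Restrictions to $\mathcal Y\subseteq\mathcal X$ are denoted by $V|_{\mathcal Y}$. Logarithms are natural.

Upper bounds will come from the following notion.

**Definition 1. (S-sets, Montúfar 2010)** *A set $\mathcal Y\subseteq\mathcal X$ is an* S-set *of $\mathcal E$ if $\overline{\mathcal E}$ contains all distributions supported in $\mathcal Y$.*

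**Lemma 2. (Coverings by S-sets, Montúfar 2010)** *If $\mathcal Y$ is the zero set of a nonnegative $F\in V$, and $V|_{\mathcal Y}=\mathbf R^{\mathcal Y}$, then $\mathcal Y$ is an S-set of $\mathcal E_V$. If $m$ S-sets cover $\mathcal X$, then every distribution is a mixture of $m$ elements of $\overline{\mathcal E_V}$.*

*Proof of Lemma 2.* Given $p$ with support $\mathcal Y$, choose $P\in V$ equal to $\log p$ on $\mathcal Y$. Then $e^{P-\beta F}\to p$ as $\beta\to\infty$. Smaller supports follow by taking limits. For the second statement, make the sets disjoint and condition on them. □

Lower bounds will come from a different kind of set.

**Definition 3. (Agreement sets)** *A set $\mathcal Y\subseteq\mathcal X$ is an* agreement set *for the pair $(V,W)$ if $W|_{\mathcal Y}\subseteq V|_{\mathcal Y}$.*

We control agreement sets with a standard fact from the theory of Gröbner bases.

**Lemma 4. (Standard monomials)** *For every nonempty $\mathcal Y\subseteq\mathcal X$ there is a set $\mathcal D\subseteq\mathcal X$ with $|\mathcal D|=|\mathcal Y|$, closed under replacing entries by zero, such that $\{\chi_a|_{\mathcal Y}:a\in\mathcal D,\ |a|\le j\}$ is a basis of $V_j|_{\mathcal Y}$ for every $j$.*

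*Proof of Lemma 4.* Order the monomials in the variables $y_{i,c}=\mathbf 1[x_i=c]$, $c\ne0$, first by degree and then lexicographically. Call a monomial standard if, on $\mathcal Y$, it is not a linear combination of smaller monomials. The standard monomials of degree at most $j$ form a basis of $V_j|_{\mathcal Y}$.

The order is compatible with multiplication, so divisors of standard monomials are standard. A product $y_{i,c}y_{i,c'}$ equals $y_{i,c}$ or $0$, so it is not standard. Hence every standard monomial is some $\chi_a$. Taking $j=N$ gives $|\mathcal D|=|\mathcal Y|$. □

## 3 Mixture Decompositions

Lemma 2 turns a decomposition of the sample space into a mixture decomposition. The next lemma goes in the opposite direction.

**Lemma 5. (Mixtures force a covering by agreement sets)** *Let $V,W\subseteq\mathbf R^{\mathcal X}$ be subspaces containing the constants, and let $\kappa$ be the least number of agreement sets for $(V,W)$ that cover $\mathcal X$. For all $H\in W$ outside finitely many proper subspaces, and all $\beta\ge\beta_0(H)$, the distribution $p\propto e^{\beta H}$ is not a mixture of fewer than $\kappa$ elements of $\overline{\mathcal E_V}$. In particular, $m(\mathcal E_V,\mathcal E_W)\ge\kappa$.*

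*Proof of Lemma 5.* Singletons are agreement sets, so $\kappa\le|\mathcal X|$. If $\mathcal Y$ is not an agreement set, then $\{H\in W:H|_{\mathcal Y}\in V|_{\mathcal Y}\}$ is a proper subspace of $W$. Choose $H$ outside all these subspaces. There is then a $\gamma>0$ such that, for every such $\mathcal Y$, the distance from $H|_{\mathcal Y}$ to $V|_{\mathcal Y}$ in the maximum norm is at least $\gamma$. Let $\beta>\gamma^{-1}\log|\mathcal X|$.

Suppose that $p=\sum_{j=1}^m\alpha_jf_j$ with $m<\kappa$. The sets
$$\mathcal Y_j=\{x:\alpha_jf_j(x)\ge p(x)/m\}$$
cover $\mathcal X$. On a nonempty $\mathcal Y_j$ the function $f_j$ is positive. It is a limit of elements of $\mathcal E_V$, and $V|_{\mathcal Y_j}$ is closed, so $\log f_j|_{\mathcal Y_j}\in V|_{\mathcal Y_j}$. Moreover,
$$0\le\log p-\log(\alpha_jf_j)\le\log m\qquad\text{on }\mathcal Y_j.$$
Thus $H|_{\mathcal Y_j}$ is within $(\log m)/\beta<\gamma$ of $V|_{\mathcal Y_j}$. Every $\mathcal Y_j$ is therefore an agreement set, contradicting $m<\kappa$. □

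### Mixtures from interaction models

**Theorem 6. (The cost of one more order)** *Let $1\le k<N$, and let $\Delta$ be a nonempty family of $(k+1)$-subsets of $[N]$. Let $i(\Delta)$ be the number of $a\in\mathcal X$ whose support contains no member of $\Delta$. Then*
$$m(\mathcal E^k,\mathcal E_\Delta)\ge|\mathcal X|/i(\Delta).$$
*In particular, $m(k,l)\ge|\mathcal X|/D_k$ for all $k<l\le N$.*

*Proof of Theorem 6.* Let $\mathcal Y$ be a nonempty agreement set for $(V_k,V_\Delta)$, and take $\mathcal D$ from Lemma 4. Suppose that the support of an element of $\mathcal D$ contains some $\lambda\in\Delta$. Replacing entries by zero gives $a\in\mathcal D$ with support exactly $\lambda$. Then $\chi_a|_{\mathcal Y}\in V_k|_{\mathcal Y}$, which contradicts the linear independence in Lemma 4.

Hence $|\mathcal Y|=|\mathcal D|\le i(\Delta)$, and Lemma 5 gives the first statement. If $\Delta$ consists of all $(k+1)$-sets, then $\mathcal E_\Delta=\mathcal E^{k+1}\subseteq\mathcal E^l$ and $i(\Delta)=D_k$. □

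Linearly many interactions already give nearly the full exponent.

**Corollary 7.** *Fix $k\ge1$ and $\delta>0$. For binary variables and large $N$, there is a family $\Delta$ of $O(N)$ sets of size $k+1$ with $m(\mathcal E^k,\mathcal E_\Delta)\ge2^{(1-\delta)N}$.*

*Proof of Corollary 7.* Choose $\alpha\in(0,1)$ so that at most $2^{\delta N}$ subsets of $[N]$ have size less than $\alpha N$. Draw $CN$ members of $\Delta$ independently and uniformly. A set of size at least $\alpha N$ contains none of them with probability at most $\exp(-C\alpha^{k+1}N/2)$. This is less than $2^{-N}$ for a large constant $C$. Hence some choice has $i(\Delta)\le2^{\delta N}$. □

For $k\ge2$ we can compare Theorem 6 with coverings by S-sets.

**Theorem 8. (The relation between $k$, $l$, $m$ and $N$)**

- *Fix $q\ge2$ and $k\ge2$. For $q$-ary variables, uniformly in $k<l\le N$,*
$$m(k,l)=\Big(1+O\big(N^{-1/(k+1)}\log N\big)\Big)\frac{q^N}{D_k}.$$
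- *For binary variables and all $2\le k<l\le N$,*
$$\frac{2^N}{D_k}\le m(k,l)\le2(1+\log D_k)\frac{2^N}{D_k}.$$

*Proof of Theorem 8.* The lower bounds are Theorem 6. For the first upper bound we construct large S-sets whose points are numbered by a few of their own coordinates. This makes it easy to cover $\mathcal X$ by translates.

1. *Coordinates.* Let $N$ be large, $b=\lceil N^{1/(k+1)}\rceil$ and $r=\lceil(k+1)\log_q(qN)\rceil$. A *register* is a group of $r$ coordinates, read as an integer in base $q$. Reserve a register $z$. For each $k$-subset $T$ of $[b]$, reserve a register $u_T$ and a single coordinate $s_T$. This uses $O(N^{k/(k+1)}\log N)$ coordinates. Divide the others into $b$ blocks of equal size $v$, leaving fewer than $b$ unused.

2. *Numbering.* Put $w=(q-1)v$ and $R=\binom bkw^k$. Then $q^r\ge qNR$, and
$$R=\big(1-O(N^{-1/(k+1)}\log N)\big)D_k.$$
In each block, label the pairs (position, nonzero symbol) by $0,\dots,w-1$. Let $n_j$ be the number of nonzero entries in block $j$, and let $g_j$ be the sum of their labels. Number the sets $T$ by $\iota(T)=0,\dots,\binom bk-1$. For $T=\{j_1<\dots<j_k\}$ put
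$$L_T=\iota(T)w^k+\sum_{i=1}^kw^{i-1}g_{j_i}.$$
The functions $z,u_T,s_T,n_j,L_T$ belong to $V_1$. If all $n_j\le1$, then $0\le L_T<R$.

3. *The sets.* For an integer $0\le z_0\le q^r-R$, let $\mathcal Y(z_0)$ consist of the points whose unused coordinates vanish and which satisfy, for all $j$ and $T$,
$$\sum_Ts_T=1,\qquad n_j=\sum_{T\ni j}s_T,\qquad z-z_0+R=L_T+u_T,\qquad s_T\,h_T=0.$$
Here $h_T\in V_1$ counts the digits in which $u_T$ differs from $R$.

   The first two conditions say that the blocks of one set $T_0$ contain one nonzero entry each, that the other blocks vanish, and that $s$ is the indicator of $T_0$. There are $R$ such block configurations. Each extends uniquely to a point of $\mathcal Y(z_0)$, by $z=z_0+L_{T_0}$ and $u_T=R+L_{T_0}-L_T$. These values fit into the registers. Furthermore, $z$ maps $\mathcal Y(z_0)$ bijectively onto $\{z_0,\dots,z_0+R-1\}$.

4. *The S-property.* Add the products $s_Th_T$ and the squared residuals of all the other conditions. The result is a nonnegative element of $V_2\subseteq V_k$ with zero set $\mathcal Y(z_0)$. If $a$ is one of the $R$ block configurations, extended by zeros, then $\chi_a\in V_k$ restricts to the indicator of the corresponding point of $\mathcal Y(z_0)$. By Lemma 2, $\mathcal Y(z_0)$ is an S-set.

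5. *The covering.* Coordinatewise translations modulo $q$ preserve $V_k$. The $q^{N-r}$ translates of $\mathcal Y(z_0)$ that leave the register $z$ unchanged cover all points with $z_0\le z<z_0+R$. Thus $\mathcal X$ is covered by
$$q^{N-r}\lceil q^r/R\rceil\le(1+1/N)\,q^N/R$$
S-sets. Lemma 2 gives the first upper bound.

For the second, let $I=\{1,\dots,k\}$ if $k$ is even, and $I=\{2,\dots,k\}$ if $k$ is odd. The function $\prod_{j\in I}(|x|-j)\in V_k$ is nonnegative, with zero set $\mathcal Y=\{x:|x|\in I\}$. The matrix $(\chi_a(x))_{a,x\in\mathcal Y}$ is unitriangular when ordered by weight. So $\mathcal Y$ is an S-set, and $D_k/2\le|\mathcal Y|\le D_k$.

The $2^N$ translates of $\mathcal Y$, each with weight $1/|\mathcal Y|$, form a fractional cover of $\mathcal X$. By Lovász (1975), some cover has size at most $1+\log|\mathcal Y|$ times this total weight. □

### Mixtures from arbitrary exponential families

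One might hope to do better with other sufficient statistics. An obvious way to decompose $\mathcal E^l$ is to condition on all but $t$ variables. For binary variables this is essentially optimal.

**Theorem 9. (Conditioning is optimal)** *Let $\mathcal X=\{0,1\}^N$, $1\le l\le t\le N$ and $d=\sum_{j=1}^l\binom tj$. Every exponential family $\mathcal E_V$ of dimension at most $d$ satisfies $m(\mathcal E_V,\mathcal E^l)\ge2^{N-t}$. Some exponential family of dimension at most $d+2$ satisfies $m(\mathcal E_V,\mathcal E^l)\le2^{N-t}$.*

In particular, for fixed $l$, every family with $o(N^l)$ parameters needs $2^{N-o(N)}$ components. The rank estimate used in the proof is known, see Keevash & Sudakov (2005).

*Proof of Theorem 9.* Let $\mathcal Y$ be a nonempty agreement set for $(V,V_l)$. View the set $\mathcal D$ of Lemma 4 as a family of subsets of $[N]$ closed under taking subsets, with $f_j$ members of size $j$. Then
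$$\sum_{j=0}^lf_j=\dim V_l|_{\mathcal Y}\le\dim V\le\sum_{j=0}^l\binom tj. \tag{2}$$
If $|\mathcal Y|>2^t$, then $f_j>\binom tj$ for some $j>l$. Write $f_j=\binom yj$ with real $y\ge j$, so that $y>t$. The Kruskal–Katona theorem, in the form of Lovász (1979), says that $\binom yj$ sets of size $j$ contain at least $\binom yi$ sets of size $i\le j$. Hence $f_i>\binom ti$ for $1\le i\le l$, contradicting (2). So $|\mathcal Y|\le2^t$, and Lemma 5 applies.

Conversely, put $u=\sum_{i>t}2^ix_i$. Let $V$ be spanned by $u$, $u^2$ and the monomials of degree at most $l$ in $x_1,\dots,x_t$. For $p\in\mathcal E^l$, each of the $2^{N-t}$ conditional distributions $p(\cdot\mid u=c)$ is a limit of functions $e^{P-\beta(u-c)^2}$ with $P\in V$. □

### Bounded couplings

From now on $\mathcal X=\{0,1\}^N$ and $k\ge1$ is fixed. Let $\sigma_\lambda(x)=(-1)^{\sum_{i\in\lambda}x_i}$ and $n=\binom N{k+1}$. For $J\in\mathbf R^n$ put $H_J=\sum_{|\lambda|=k+1}J_\lambda\sigma_\lambda$.

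**Theorem 10. (Most bounded couplings are expensive)** *For every $k\ge1$ and $\delta\in(0,1)$ there are constants $\tau_0,N_0$ with the following property. Let $\tau\ge\tau_0$, let $N\ge N_0$, and let $J$ be uniform on $[-\tau,\tau]^n$. With probability at least $1-2^{-n}$, no distribution $p\propto e^{H_J+P_0}$ with $P_0\in V_k$ belongs to $\mathcal M^k_m$ for $m\le2^{(1-\delta)N}$.*

The main step says that random couplings concentrate any fixed measure. The failure probability is small enough for a union bound over all possible mixture components. The proof of this step is in the Appendix.

**Lemma 11. (Random couplings concentrate)** *For $k\ge1$ and $\eta\in(0,1)$ there are $c>0$ and $N_1$ such that the following holds for $N\ge N_1$ and $\tau>0$. Let $\nu\ge0$ be a fixed nonzero function on $\mathcal X$, and let $\mu_J\propto\nu e^{-H_J}$, with $J$ uniform on $[-\tau,\tau]^n$. Then*
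$$\Pr\big(\max_x\mu_J(x)\le2^{-\eta N}\big)\le2^n(1+\tau)^{-cn}.$$

*Proof of Theorem 10.* Suppose that $p\propto e^{H_J+P_0}$ lies in $\mathcal M^k_m$, with $m\le2^{(1-\delta)N}$. Since $p>0$, we can approximate the weighted components by strictly positive ones, rescale, and divide by $p$. This gives $P_1,\dots,P_m\in V_k$ with
$$\tfrac12\le\sum_je^{P_j-H_J}\le1\qquad\text{on }\mathcal X.$$
One of them, call it $P$, satisfies $P\le H_J$ and $\sum_xe^{P(x)-H_J(x)}\ge2^{\delta N-1}$. The points outside $\mathcal Y=\{x:H_J(x)-P(x)\le N\}$ contribute at most $1$ to this sum.

We now replace $e^P$ by a member of a finite list that does not depend on $J$. Put $A_x=(\sigma_\lambda(x))_{|\lambda|\le k}$. Among the vectors $A_x$, $x\in\mathcal Y$, choose a basis $(A_y)_{y\in B}$ of their span that has maximal volume. Let $\Omega_B$ be the set of all $x\in\mathcal X$ with
$$A_x=\sum_{y\in B}c_{x,y}A_y,\qquad|c_{x,y}|\le1.$$
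By Cramer's rule, $\mathcal Y\subseteq\Omega_B$. For $y\in B$, round $P(y)$ to the nearest multiple $w_y$ of $1/D_k$. Then $|w_y|\le n\tau+N+1$. Define $\nu(x)=\exp(\sum_yc_{x,y}w_y)$ on $\Omega_B$, and $\nu=0$ elsewhere.

On $\Omega_B$ we have $|\log\nu-P|\le1$. So $\nu e^{-H_J}$ is at most $e$ everywhere and has sum at least $e^{-1}(2^{\delta N-1}-1)$. For large $N$ it follows that $\max_x\mu_J(x)\le2^{-\delta N/2}$.

The function $\nu$ is determined by $(B,w)$. For large $N$, the number of possible pairs is at most
$$(2^N+1)^{D_k}\big(2D_k(n\tau+N+1)+1\big)^{D_k}\le\big(4^N(1+\tau)\big)^{D_k}.$$
Also $D_k\le Cn/N$ for a constant $C=C(k)$. By Lemma 11 with $\eta=\delta/2$, the probability that such a $p$ exists is at most
$$(2\cdot4^C)^n(1+\tau)^{-(c-C/N)n}.$$
This is at most $2^{-n}$ once $N\ge2C/c$ and $\tau$ exceeds a constant. □

### Approximate decompositions

Exact representation is sensitive to very small probabilities. We now consider the total variation distance $d_{TV}(p,g)=1-\sum_x\min\{p(x),g(x)\}$. A *threshold set* is a set $\{x:P(x)>0\}$ with $P\in V_k$.

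**Lemma 12. (A criterion for large distance)** *Let $p$ be uniform on $\mathcal Z\subseteq\mathcal X$, and let $\varepsilon,\Gamma\ge0$. Suppose that $|\mathcal A\cap\mathcal Z|\le\varepsilon|\mathcal A|+\Gamma$ for every threshold set $\mathcal A$. Then every $g\in\mathcal M^k_m$ satisfies $d_{TV}(p,g)\ge1-\varepsilon-m\Gamma/|\mathcal Z|$.*

*Proof of Lemma 12.* By continuity we may assume $g=\sum_j\alpha_jf_j$ with $\alpha_j>0$ and $f_j\in\mathcal E^k$. The sets $\{\alpha_jf_j>\theta\}$ are threshold sets. Therefore
$$\sum_x\min\{p(x),g(x)\}\le\sum_j\int_0^{1/|\mathcal Z|}\big|\mathcal Z\cap\{\alpha_jf_j>\theta\}\big|\,d\theta\le\sum_j\Big(\varepsilon\alpha_j+\frac\Gamma{|\mathcal Z|}\Big).\qquad\square$$

**Theorem 13. (Approximation is expensive)** *For every $k\ge1$ there are $c,C>0$ such that the following hold for binary variables and large $N$.*

- *Some $p\in\overline{\mathcal E^{k+1}}$ has total variation distance at least $1-e^{-cN}$ from $\mathcal M_m^k$ whenever $m\le e^{cN}$.*
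- *Some $p\in\overline{\mathcal E^{2k+2}}$ has total variation distance $1-o(1)$ from $\mathcal M^k_m$ whenever $\log_2m\le N-CN^{(k+1)/(k+2)}\log N$.*

The first part uses the generalized inner product of Babai et al. (1992), which Håstad & Goldmann (1991) applied to threshold circuits. The second uses random polynomials, as in Ben-Eliezer et al. (2012) and Alrabiah et al. (2024).

*Proof of Theorem 13, first part.* Put $s=2^{2k+4}$ and $v=\lfloor N/((k+1)2^s)\rfloor$. Form disjoint groups of $2^s$ coordinates, one for each pair $(i,j)$ with $i\in[v]$ and $0\le j\le k$. Let $\Omega$ consist of the points with exactly one $1$ in each group and zeros elsewhere. The position of this $1$ encodes a vector $a_{i,j}\in\mathbf F_2^s$. Define
$$G_i=\sum_{r=1}^s\prod_{j=0}^ka_{i,j,r}\in\mathbf F_2,\qquad\mathcal Z=\{x\in\Omega:G_1=\dots=G_v=0\}.$$
Under the uniform distribution on $\Omega$, the $G_i$ are independent, and $\mathbf E(-1)^{G_i}=(1-2^{-k})^s>0$. So $|\mathcal Z|\ge2^{-v}|\Omega|$.

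The set $\Omega$ is the zero set of a nonnegative quadratic function. Each tuple $(a_{i,0},\dots,a_{i,k})$ with $G_i=1$ is excluded by adding one monomial of degree $k+1$. Thus $\mathcal Z$ is the zero set of a nonnegative element of $V_{k+1}$, and its uniform distribution lies in $\overline{\mathcal E^{k+1}}$.

For $I\subseteq[v]$ let $\Phi_I=(-1)^{\sum_{i\in I}G_i}$, and write $a_j=(a_{i,j})_i$. Suppose that $g_0,\dots,g_k$ have modulus one and that $g_j$ does not depend on $a_j$. Applying the Cauchy–Schwarz inequality once for each $j$ gives the estimate of Babai et al.,
$$\Big|\mathbf E_\Omega\,\Phi_I\prod_jg_j\Big|^{2^{k+1}}\le\mathbf E\prod_{\omega\in\{0,1\}^{k+1}}\Phi_I(a_0^{\omega_0},\dots,a_k^{\omega_k})=(1-2^{-k})^{s|I|},$$
where $a_j^0,a_j^1$ are independent copies of $a_j$. By the choice of $s$,
$$\Big|\mathbf E_\Omega\,\Phi_I\prod_jg_j\Big|\le e^{-8|I|}. \tag{3}$$

Let $\mathcal A$ be a threshold set. Take a vertex of the polyhedron of all $P\in V_k$ with $P\ge1$ on $\mathcal A$ and $P\le-1$ elsewhere, and clear denominators. By Cramer's rule, $\mathcal A=\{P>0\}$ for an integer-valued $P$ with $|P|\le K:=D_k\cdot D_k!$.

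The indicator of $\{1,\dots,K\}$ in $\mathbf Z/(2K+1)$ has Fourier coefficients of total modulus at most $2+\log K$. Every monomial of $P$ is independent of some $a_j$. So each character of $\mathbf Z/(2K+1)$, evaluated at $P$, is a product $\prod_jg_j$ as in (3).

On $\Omega$, the indicator of $\mathcal Z$ is the average of $\Phi_I$ over all $I\subseteq[v]$. By Hoeffding's inequality, at most a fraction $e^{-v/8}$ of these sets have $|I|<v/4$. Hence
$$|\mathcal A\cap\mathcal Z|\le e^{-v/8}|\mathcal A|+(2+\log K)\,e^{-2v}|\Omega|.$$
Since $\log K$ is polynomial in $N$ and $v$ is linear in $N$, Lemma 12 gives distance at least $1-e^{-v/8}-me^{-v}$ for large $N$. □

*Proof of Theorem 13, second part.* Put $t=\lceil C_0N^{(k+1)/(k+2)}\rceil$ and $h=\binom t{k+1}$, where $C_0$ is a large constant. Let $\psi(x)=(\chi_a(x))_{|a|\le k+1}$, regarded as a vector over $\mathbf F_2$.

By the Sauer–Shelah lemma, a set of more than $N^t$ points takes all $2^t$ patterns on some $t$ coordinates. Its image under $\psi$ then has rank at least $h$. So the span of fewer than $h$ vectors contains $\psi(x)$ for at most $N^t$ points $x$.

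Choose $Q_1,\dots,Q_t\in V_{k+1}$ with independent uniform coefficients from $\{0,1\}$ in the basis $(\chi_a)$. For $b\in\mathbf F_2^t$ let $\mathcal Z_b=\{x:Q(x)\equiv b \bmod 2\}$. Fix $b$ and a nonempty set $\mathcal A$, and count the ordered $h$-tuples in $\mathcal A\cap\mathcal Z_b$ whose images under $\psi$ are linearly independent. The expected count is at most $|\mathcal A|^h2^{-th}$. If
$$|\mathcal A\cap\mathcal Z_b|>2^{-t/2}|\mathcal A|+N^t, \tag{4}$$
then choosing the points one at a time gives a count of at least $|\mathcal A|^h2^{-th/2}$. So (4) has probability at most $2^{-th/2}$.

The threshold sets have VC dimension at most $D_k$. Their number is therefore at most $(2^N+1)^{D_k}=2^{O(N^{k+1})}$. For large $C_0$, some choice of $Q$ avoids (4) for all threshold sets and all $b$.

Let $\mathcal Z=\{Q=z\}$ be a largest level set of the integer-valued map $Q$. It lies in one $\mathcal Z_b$ and has size at least $2^N/(D_{k+1}+1)^t$. It is the zero set of $\sum_i(Q_i-z_i)^2\in V_{2k+2}$, so its uniform distribution lies in $\overline{\mathcal E^{2k+2}}$. Lemma 12 gives distance at least
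$$1-2^{-t/2}-m\,2^{-N}N^t(D_{k+1}+1)^t.\qquad\square$$

## 4 Concluding Remarks

The results can be summarized as follows.

- A mixture model of order $k<N$ that contains $\mathcal E^{k+1}$ has at least $|\mathcal X|-1$ parameters, Theorem 6. For fixed alphabet size and fixed $k\ge2$ this determines $m(k,l)$ asymptotically, independently of $l>k$, Theorem 8.
- For binary variables, no choice of sufficient statistics improves on conditioning by more than two dimensions, Theorem 9.
- For binary variables and fixed $k$, an exponential cost persists for most couplings in a large fixed range, Theorem 10, and for worst-case approximation in total variation, Theorem 13.

The following questions are not settled here.

- We do not determine $m(1,l)$. The lower bounds hold for $k=1$, but the formula of Theorem 8 does not. The uniform distribution on a middle layer of the cube lies in $\overline{\mathcal E^2}$. The only product distributions supported there are point masses, so $m(1,2)\ge\binom N{\lfloor N/2\rfloor}$.
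- Does Theorem 10 hold for every fixed $\tau>0$?
- The constant $c$ in Theorem 13 is very small. What is the true exponential rate for approximating $\mathcal E^{k+1}$ in total variation?

## Appendix

This appendix proves Lemma 11. It rests on a quantitative counterpart of Lemma 4. The rearrangement below is a weighted form of the order shattering of Anstee et al. (2002).

**Lemma 14. (A covariance determinant bound)** *Let $\mu$ be a distribution on $\{0,1\}^N$, and let $\Sigma$ be the covariance matrix of $(\sigma_\lambda)_{|\lambda|=k+1}$ under $\mu$. There is a distribution $\mu^*$ on the subsets of $[N]$, whose values are a permutation of those of $\mu$, such that for all $\tau>0$*
$$\log\det(I+\tau\Sigma)\ \ge\ \log(1+\tau)\sum_T\mu^*(T)\binom{|T|}{k+1}.$$

*Proof of Lemma 14.* We define $\mu^*$ recursively, for every nonnegative function $\mu$. For $N=0$ let $\mu^*(\emptyset)$ be the single value of $\mu$. Otherwise let $\mu_+$ and $\mu_-$ be the maximum and the minimum of $\mu$ over the last coordinate, and put
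$$\mu^*(T)=\mu_+^*(T),\qquad\mu^*(T\cup\{N\})=\mu_-^*(T)\qquad\text{for }T\subseteq[N-1].$$
This permutes the values of $\mu$.

Write $\lambda'\prec\lambda$ if the largest element of their symmetric difference lies in $\lambda$. We claim that every function $F=\sigma_\lambda+\sum_{\lambda'\prec\lambda}c_{\lambda'}\sigma_{\lambda'}$, with sets of any size, satisfies
$$\sum_x\mu(x)F(x)^2\ \ge\ \gamma_\lambda:=\sum_{T\supseteq\lambda}\mu^*(T). \tag{5}$$

We use induction on $N$, the case $N=0$ being trivial. If $N\notin\lambda$, then $F$ does not depend on $x_N$. The left side is $\sum(\mu_++\mu_-)F^2$, and we apply the induction hypothesis to both summands. If $N\in\lambda$, write $F=F_0+(-1)^{x_N}F_1$ with $F_0,F_1$ independent of $x_N$. Then $F_1$ has the same form as $F$, with leading term $\sigma_{\lambda\setminus\{N\}}$. Consequently
$$\sum\mu F^2\ge\sum\mu_-\big((F_0+F_1)^2+(F_0-F_1)^2\big)\ge\sum\mu_-F_1^2\ge\gamma_\lambda.$$
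This proves (5).

Order the rows and columns of $M=I+\tau\Sigma$ by $\prec$. Its determinant is the product of its pivots. The pivot at $\lambda$ is the minimum of $c^\top Mc$ over the vectors with $c_\lambda=1$ and $c_{\lambda'}=0$ for $\lambda'\succ\lambda$. For such a vector, $c^\top\Sigma c$ is the second moment of $\sum c_{\lambda'}\sigma_{\lambda'}$ after subtracting its mean. Since $\emptyset\prec\lambda$, (5) applies to this centered function.

The pivot is thus at least $1+\tau\gamma_\lambda\ge(1+\tau)^{\gamma_\lambda}$, where we used $0\le\gamma_\lambda\le1$. Summing $\gamma_\lambda$ over $|\lambda|=k+1$ finishes the proof. □

*Proof of Lemma 11.* Let $\Sigma_J$ be the covariance matrix of Lemma 14 for $\mu_J$. The function $\Lambda(J)=\log\sum_x\nu(x)e^{-H_J(x)}$ is convex, has gradient in $[-1,1]^n$, and has Hessian $\Sigma_J$.

The map $J\mapsto J+\tau\nabla\Lambda(J)$ is the gradient of a strictly convex function, so it is injective. It sends $[-\tau,\tau]^n$ into $[-2\tau,2\tau]^n$. The change of variables formula gives
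$$\mathbf E\det(I+\tau\Sigma_J)\le2^n. \tag{6}$$

Choose $\alpha\in(0,1)$ such that, for large $N$, at most $2^{\eta N-1}$ subsets of $[N]$ have size less than $\alpha N$. If $\max_x\mu_J(x)\le2^{-\eta N}$, then $\mu_J^*$ gives these sets total mass at most $1/2$. In that case
$$\sum_T\mu_J^*(T)\binom{|T|}{k+1}\ge\frac12\binom{\lceil\alpha N\rceil}{k+1}\ge cn$$
for large $N$ and a constant $c=c(k,\eta)>0$. Lemma 14 then gives $\det(I+\tau\Sigma_J)\ge(1+\tau)^{cn}$. The statement follows from (6) and Markov's inequality. □
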